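\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{{\rm P}}
\def\N{{\cal N}}
\def\D{{\cal D}}
\def\LDOF{{\rm LDOF}}
\def\LOF{{\rm LOF}}
\def\eps{\varepsilon}

\begin{document}
\title{\bf A Universal Threshold for Local Outlier Factors on Log-Concave Clusters in Every Norm and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Zhang, Hutter and Jin introduced the Local Distance-based Outlier Factor (LDOF), they wished for one threshold that would be valid across datasets. Their false-detection bound assumes locally uniform neighbourhoods, which cannot be expected in high dimension. We prove that a universal threshold exists for log-concave data. Take an i.i.d.\ sample of any size from any log-concave distribution, in any dimension, with any norm as distance and any number $k\ge2$ of neighbours. The probability that the LDOF of an object exceeds $\lambda\ge\lambda_0$ is at most
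\[
\lambda^{-a\sqrt\kappa}\,(1+\lambda/k)^{-ak}.
\]
Here $\kappa\ge1$ is an effective dimension, and $a,\lambda_0$ are absolute constants, which we do not compute. Up to the value of $a$, the second factor is the exact worst case. For fixed $\lambda$ the order $\sqrt\kappa$ is optimal. The first factor also bounds the false-detection probability of the Local Outlier Factor (LOF). We derive a separation guarantee for scattered data made of log-concave mini-clusters, and show that no universal threshold exists for Student distributions. For arbitrary distributions on $\R^d$ we prove an asymptotic statement: at almost every point the population LDOF has lower limit at most $1$ as the neighbourhood shrinks, and no smaller number works in all dimensions.
\end{abstract}

\section{Introduction}

A local outlier factor compares an object with its own neighbours. The aim is a number without units, which means the same in a tight cluster as in a loose one. The best known example is LOF~\cite{BKNS}. Zhang, Hutter and Jin~\cite{ZHJ} proposed LDOF for scattered data, which consist of many small clusters in a space of high dimension. It is the average distance from an object to its $k$ nearest neighbours, divided by the average distance between these neighbours.

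They named as their ideal a universal threshold, such as $\LDOF>1$, that would recognise outliers in every dataset. They judged the threshold to be problem dependent and ranked the objects instead. For the squared Euclidean distance they showed that LDOF tends to $1/2$, and bounded its false-detection probability, provided that the data are approximately uniform on the neighbourhood.

Later analyses do not supply such a threshold either. Tang and He~\cite{TH} and Anderberg et al.~\cite{DAO} study related scores in the limit of shrinking neighbourhoods. Angiulli~\cite{Ang} proves that LOF and nearest-neighbour scores concentrate as the dimension grows, in models with independent coordinates. Gu, Akoglu and Rinaldo~\cite{GAR} give finite-sample guarantees for nearest-neighbour distances, but these scores depend on the scale of the data.

In this paper we prove that LDOF and LOF have universal thresholds on log-concave distributions. This class contains all Gaussians, uniform distributions on convex bodies, products of exponential or logistic distributions, and their affine images. Our bound needs no relation between the sample size and the dimension. It holds for all norms, including the Euclidean, Mahalanobis, Manhattan and maximum norms. For LDOF it determines the worst-case false-detection probability up to a constant in the exponent. We also identify a sense in which the number $1$ suggested in~\cite{ZHJ} is the exact threshold for arbitrary distributions.

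The main tool is an inequality for log-concave distributions: a ball around a typical object is nearly as heavy as the heaviest ball of one tenth of its radius. For Gaussian measures, randomly centred balls were compared with centred ones by Dereich and Lifshits~\cite{DL}. For vanishing radius the inequality corresponds to the known comparison between the typical and the maximal value of a log-concave density~\cite{BM}. Our proof conditions two sample points on their sum, a device from work on peakedness and Gaussian correlation~\cite{OT,SSZ}, and then resamples. Resampling under an entropy bound is also used in H.~Zhang's recent comparison of weak and strong moments~\cite{HZ}.

Section~\ref{sec:problem} explains the problem, and Section~\ref{sec:def} gives the definitions. Section~\ref{sec:prop} proves the threshold theorems. Section~\ref{sec:top} treats top-$n$ detection on scattered data. The examples of Section~\ref{sec:ex} show the limits of the results, and Section~\ref{sec:concl} concludes.

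\section{Problem Formulation}\label{sec:problem}

We say that a score has a \emph{universal threshold} on a class of distributions if for every $\eps>0$ there is a number that the score of a normal object exceeds with probability at most $\eps$. This number may not depend on the distribution, the dimension, the sample size or $k$.

Local uniformity cannot give such a number. The medical experiment of~\cite{ZHJ} uses $367$ objects in $30$ dimensions and $k\ge30$. A ball that holds a fraction $30/367$ of the volume of a $30$-dimensional ball has $92\%$ of its radius. A neighbourhood may therefore be almost as wide as its cluster, and the density may vary across it by a factor exponential in the dimension.

The danger in this regime comes from \emph{hubs}, objects that are neighbours of very many others~\cite{RNI}. Place $k$ objects very close to the origin and all others at orthonormal vectors. Every one of the latter has the tight central group as its neighbourhood, so its LDOF is huge. Section~\ref{sec:ex} shows that this also happens in samples from smooth, unimodal, rotation-invariant densities. We have to prove that a log-concave distribution has no such tight group at any scale.

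\section{Formal Definitions}\label{sec:def}

Fix a norm $\|\cdot\|$ on $\R^d$, with closed balls $B(x,r)$. The distance used by LDOF is $\|x-y\|^p$ with $p\in\{1,2\}$. The analysis in~\cite{ZHJ} concerns $p=2$. In a dataset $\D$, let $\N_k(x)$ be the set of the $k\ge2$ nearest neighbours of the object $x$, excluding $x$, and let $r_k(x)$ be the norm distance to the farthest of them.

\begin{definition}[LDOF and LOF]
Put $\LDOF_k(x):=\bar d_x/\bar D_x$, where
\[
\bar d_x:=\frac1k\sum_{y\in\N_k(x)}\|x-y\|^p,\qquad
\bar D_x:=\frac1{k(k-1)}\sum_{y,y'\in\N_k(x)}\|y-y'\|^p .
\]
Further, put
\[
R(x):=\frac1k\sum_{y\in\N_k(x)}\max\{r_k(y),\|x-y\|\},\qquad
\LOF_k(x):=\frac1k\sum_{y\in\N_k(x)}\frac{R(x)}{R(y)} .
\]
\end{definition}

We read $0/0$ as $0$. The next definition describes the limit of large samples in which the neighbours form a fraction $m$ of the data.

\begin{definition}[Population LDOF]
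Let $\mu$ be a Borel probability measure on $\R^d$ and $0<m<1$. Restrict $\mu$ to the smallest ball around $x$ of mass at least $m$. Scale down the part on the boundary sphere so that the mass is exactly $m$, and divide by $m$. Call the result $\nu_{x,m}$. For independent $Y,Y'\sim\nu_{x,m}$ put
\[
\delta_m(x):=(\E\|x-Y\|^p)^{1/p},\quad
\Delta_m(x):=(\E\|Y-Y'\|^p)^{1/p},\quad
L_m(x):=\frac{\delta_m(x)^p}{\Delta_m(x)^p}.
\]
We also write $\nu_{x,1}:=\mu$.
\end{definition}

\begin{definition}[Log-concave cluster and effective dimension]
A distribution $\mu$, other than a point mass, is log-concave if it has a density $f$ on its affine hull with $\log f$ concave. For $X\sim\mu$ we define its centre $b$, radius $\tau$, width $\sigma$ and effective dimension $\kappa$ by
\[
b:=\E X,\qquad \tau^2:=\E\|X-b\|^2,\qquad
\sigma^2:=\sup_{\ell}{\rm Var}\,\ell(X),\qquad \kappa:=\tau^2/\sigma^2\ge1,
\]
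where $\ell$ runs over the linear functionals of norm at most one.
\end{definition}

For the Euclidean norm, $\kappa$ is the trace of the covariance matrix divided by its largest eigenvalue. Passing to the affine hull, we assume that a log-concave $\mu$ has a density on $\R^d$. This density is bounded, and spheres have measure zero. Hence the mass of the heaviest ball,
\[
Q(\rho):=\max_y\mu(B(y,\rho)),
\]
is continuous and nondecreasing, with $Q(0)=0$ and $Q(\infty)=1$.

We use the following classical facts. In (F1)--(F3), $\mu$ is log-concave.
\begin{itemize}
\item[(F1)] The function $(x,r)\mapsto\mu(B(x,r))$ is log-concave. Conditioning $\mu$ on a convex set preserves log-concavity~\cite{Bor}.
\item[(F2)] If $\mu(B(y,s))\ge2/3$, then $\mu(B(y,ts))\ge1-2^{-t/2}$ for $t\ge1$. The same holds for seminorms (Borell's lemma~\cite{Bor}).
\item[(F3)] If $\mu(B(y,s))\le2/3$, then $\mu(B(y,\eps s))\le C\eps\,\mu(B(y,s))$ for $0\le\eps\le1$ (Lata{\l}a~\cite{Lat}).
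\item[(F4)] If $h$ is even, integrable and log-concave, and $K$ is a ball centred at $0$, then $\int_{K+z}h\le\int_Kh$ for all $z$ (Anderson~\cite{And}).
\end{itemize}
Here and below, $a$ and $C$ are positive absolute constants that may change from line to line.

\section{Properties of LDOF and LOF}\label{sec:prop}

\paradot{False-detection probability}
The following is our main result.

\begin{theorem}[Universal threshold]\label{th:main}
There are absolute constants $a,\lambda_0>0$ with the following property. Let $X,X_1,\dots,X_N$ be i.i.d.\ from a log-concave distribution with effective dimension $\kappa$, in any finite-dimensional normed space. Then for all $2\le k\le N$ and $\lambda\ge\lambda_0$, the scores of $X$ in this dataset satisfy
\begin{align*}
\P[\LDOF_k(X)>\lambda^p]&\le\lambda^{-a\sqrt\kappa}\,(1+\lambda/k)^{-ak},\\
\P[\LOF_k(X)>\lambda]&\le\lambda^{-a\sqrt\kappa}.
\end{align*}
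\end{theorem}

Since $\kappa\ge1$, both scores have universal thresholds. A high effective dimension helps: at the fixed level $\lambda_0$, the false-detection probability tends to zero as $\kappa\to\infty$, uniformly in $N$ and $k$. In particular, the rule of~\cite{ZHJ} that $k$ should exceed the dimension is not needed to control false detections at this level. We prove the theorem after three preparatory results.

\paradot{Absence of tight hubs}
The first says that no place is much more crowded than the surroundings of a typical object, when crowding is measured by radius.

\begin{theorem}[Typical balls and heaviest balls]\label{th:ball}
Let $\mu$ be log-concave and $X\sim\mu$. For all $\rho,\eps>0$,
\[
\P\big[\mu(B(X,10\rho))\le\eps\,Q(\rho)\big]\le\sqrt\eps .
\]
\end{theorem}

The idea is to build two random points of the exceptional set that are close to each other but share little information. This is possible only if the balls around them are heavy.

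\paradot{Proof}
Translate $\mu$ so that $K:=B(0,\rho)$ has mass $Q:=Q(\rho)$. Let
\[
A:=\{x:\mu(B(x,10\rho))\le\eps Q\},
\]
and suppose that $\alpha:=\mu(A)>0$. Let $Z\sim\mu(\cdot\,|A)$ and $Y\sim\mu(\cdot\,|K)$ be independent, and put $S:=(Z+Y)/2$.

The half-sum and half-difference of two independent points from $\mu$ have the joint density
\[
h(s,u):=2^df(s+u)f(s-u).
\]
It is even and log-concave in $u$. Put $H(s):=\int_Kh(s,u)\,du$. By (F4), the density $g$ of $S$ satisfies
\[
g(s)=\frac1{\alpha Q}\int h(s,u)\,1_K(s+u)\,1_A(s-u)\,du
\le\frac1{\alpha Q}\int_{K-s}h(s,u)\,du\le\frac{H(s)}{\alpha Q}.
\]
In particular $H(S)>0$ almost surely. Given $(Z,Y)$, draw $U$ from the density $h(S,u)1_K(u)/H(S)$. Then $(S,U)$ has density at most $h/(\alpha Q)$. So the pair
\[
V:=S+U,\qquad W:=S-U
\]
has density at most $f(v)f(w)/(\alpha Q)$. The mutual information of a pair is at most its relative entropy with respect to any product distribution. Therefore
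\begin{equation}\label{eq:info}
I(V;W)\le\log\frac1{\alpha Q}.
\end{equation}
Since $2V=Z+Y+2U$ and $2W=Z+Y-2U$, with $Y,U\in K$, we also have
\[
\|Z-2V\|\le3\rho,\qquad\|2V-2W\|\le4\rho,\qquad\|2W-Z\|\le3\rho .
\]

Given $(V,W)$, draw $Z_1$ from the conditional law of $Z$ given $V$ alone. Independently, draw $Z_2$ from the conditional law of $Z$ given $W$ alone. Then $(Z_1,V)$ has the law of $(Z,V)$, and $(Z_2,W)$ has the law of $(Z,W)$. Hence $Z_1$ and $Z_2$ both have law $\mu(\cdot\,|A)$, and $\|Z_1-Z_2\|\le10\rho$ almost surely. The data processing inequality gives $I(Z_1;Z_2)\le I(V;W)$.

Given $Z_1=z\in A$, the point $Z_2$ lies in $B(z,10\rho)$. Under the unconditional law of $Z_2$, this ball has probability at most $\eps Q/\alpha$. So the conditional law has relative entropy at least $\log(\alpha/(\eps Q))$ with respect to the unconditional one. Averaging over $z$ and using \eqref{eq:info}, we get
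\[
\log\frac{\alpha}{\eps Q}\le I(Z_1;Z_2)\le\log\frac1{\alpha Q}.
\]
Thus $\alpha^2\le\eps$. \qed

\paradot{Distance from an object to its neighbourhood}
Call a ball of smallest radius among those of $\nu_{x,m}$-mass $2/3$ a \emph{core} of the neighbourhood of $x$. It plays the role of the reformed neighbourhood region in~\cite{ZHJ}.

\begin{lemma}[Distance to the core]\label{lem:core}
Let $\mu$ be log-concave, $0<m\le1$ and $t\ge11$. For all $x$ outside a set of $\mu$-measure at most $2^{-(t-9)/4}$, every core $B(y,s)$ of $\nu_{x,m}$ satisfies $\|x-y\|\le ts$.
\end{lemma}

\paradot{Proof}
Let $\rho$ be the smallest radius with $Q(\rho)=2m/3$. It does not depend on $x$. A core $B(y,s)$ has $\mu$-mass at least $2m/3$, so $\rho\le s$.

Suppose that $r:=\|x-y\|>ts$. By (F1), the function $F(u):=\nu_{x,m}(B(x,u))$ is log-concave. The ball $B(x,r+s)$ contains the core, and $B(x,r-s)$ meets it in a null set. So $F(r+s)\ge2/3$ and $F(r-s)\le1/3$. Concavity of $\log F$ now gives
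\[
F(10s)\le\tfrac13\,2^{-(r-11s)/(2s)}\le\tfrac13\,2^{-(t-11)/2}.
\]
As $F(10s)<1$, we have $\mu(B(x,10s))=mF(10s)$. Hence
\[
\mu(B(x,10\rho))\le mF(10s)\le2^{-(t-9)/2}Q(\rho).
\]
Theorem~\ref{th:ball} bounds the measure of the set of such $x$. \qed

\paradot{The role of the effective dimension}
Part (i) of the next lemma is known. It follows from Paouris' inequality~\cite{Pao} for the Euclidean norm and from~\cite{HZ} for all norms. We include its short derivation from Theorem~\ref{th:ball}. Part (ii) is a small-ball estimate that compares any two scales. For Euclidean small-ball estimates at the scale of the whole cluster, see~\cite{Biz}.

\begin{lemma}[Growth of balls]\label{lem:growth}
Let $\mu$ be log-concave and $X\sim\mu$.
\begin{itemize}
\item[(i)] $(\E\|X-b\|^q)^{1/q}\le C\tau$ for $q=2\sqrt\kappa$.
\item[(ii)] $Q(\lambda\rho)\ge\lambda^{a\sqrt\kappa}Q(\rho)$ whenever $\lambda\ge C$ and $0<\lambda\rho\le\tau$.
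\end{itemize}
\end{lemma}

\paradot{Proof}
For a functional $\ell$ of norm one, Chebyshev's inequality and (F2) give $\P[|\ell(X-b)|>t\sigma]\le Ce^{-at}$. If $\|x-b\|>10\rho+t\sigma$, choose $\ell$ with $\ell(x-b)=\|x-b\|$. This shows that $\mu(B(x,10\rho))\le Ce^{-at}$. By Theorem~\ref{th:ball},
\begin{equation}\label{eq:tail}
\P[\|X-b\|>10\rho+t\sigma]^2\;Q(\rho)\le Ce^{-at}\qquad(\rho,t>0).
\end{equation}
Take $\rho=2\tau$, so that $Q(\rho)\ge3/4$. Integrating the tail gives $(\E\|X-b\|^q)^{1/q}\le C(\tau+q\sigma)$, which proves (i).

If some ball of radius $s$ has mass at least $2/3$, then $\tau\le Cs$ by (F2). So $Q(\eta\tau)\le2/3$ for an absolute constant $\eta\in(0,1)$. In particular $\P[\|X-b\|>\eta\tau]\ge1/3$. Put $\gamma:=\eta/20$. Then \eqref{eq:tail}, with $\rho=\gamma\tau$ and $t=\eta\sqrt\kappa/2$, gives
\begin{equation}\label{eq:small}
Q(\gamma\tau)\le Ce^{-a\sqrt\kappa}.
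\end{equation}

Let $M:=10+84/\gamma$ and suppose that $M\rho\le\tau$. The set
\[
G:=\{x\in B(b,2\tau):\mu(B(x,10\rho))\ge Q(\rho)/4\}
\]
is convex by (F1). By Theorem~\ref{th:ball} and Chebyshev's inequality, $\mu(G)\ge1/4$. So a maximal $\gamma\tau$-separated subset of $G$ has at least $1/(4Q(\gamma\tau))$ points. Shrink this subset towards a point $z\in G$ by the factor $21\rho/(\gamma\tau)\le1$. The new points lie in $G$, are $21\rho$-separated, and are within $84\rho/\gamma$ of $z$. The balls of radius $10\rho$ around them are disjoint and lie in $B(z,M\rho)$. Hence
\[
Q(M\rho)\ge\frac{Q(\rho)}{16\,Q(\gamma\tau)}.
\]
If $\kappa$ exceeds a suitable absolute constant $\kappa_0$, then \eqref{eq:small} turns this into $Q(M\rho)\ge e^{a\sqrt\kappa}Q(\rho)$. Iterating $\lfloor\log\lambda/\log M\rfloor$ times proves (ii).

If $\kappa\le\kappa_0$, apply (F3) to balls of radius $\eta\lambda\rho\le\eta\tau$. For large $\lambda$ this gives $Q(\rho)\le C(\eta\lambda)^{-1}Q(\lambda\rho)\le\lambda^{-1/2}Q(\lambda\rho)$. This is (ii), once $a\le1/(2\sqrt{\kappa_0})$. \qed

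\paradot{Proof of Theorem~\ref{th:main}}
Write $\bar d,\bar D$ for $\bar d_X,\bar D_X$. We bound the LDOF probability by each of the two factors separately. Their geometric mean then gives the stated bound, with $a$ halved.

Given $X$, the variables $U_i:=\mu(B(X,\|X_i-X\|))$ are i.i.d.\ uniform on $[0,1]$. So their order statistics $U_{(1)}<\dots<U_{(N)}$ are independent of $X$. We also use that, by Jensen's inequality, identically distributed $\xi_i\ge0$ satisfy
\begin{equation}\label{eq:jensen}
\E\Big(\frac1k\sum_{i=1}^k\xi_i^p\Big)^{q/p}\le\E\,\xi_1^q\qquad(q\ge2).
\end{equation}

\emph{Step 1: the factor $(1+\lambda/k)^{-ak}$.}
Put $m:=U_{(k+1)}$, or $m:=1$ if $k=N$. Given $X$ and $m$, the $k$ neighbours, listed in random order, are i.i.d.\ points $Y_1,\dots,Y_k$ from the log-concave distribution $\nu:=\nu_{X,m}$. Let $B(y,s)$ be a core of $\nu$.

By Minkowski's inequality,
\[
\bar d^{\,1/p}\le\|X-y\|+\Big(\frac1k\sum_i\|Y_i-y\|^p\Big)^{1/p}.
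\]
Since $m$ is independent of $X$, Lemma~\ref{lem:core} shows that the first term exceeds $ts$ with probability at most $Ce^{-at}$. By (F2) and \eqref{eq:jensen}, the second term has conditional $L^q$ norm at most $Cqs$ for all $q\ge2$, so it obeys the same tail bound. Thus
\begin{equation}\label{eq:num}
\P[\bar d^{\,1/p}>2ts]\le Ce^{-at}\qquad(t>0).
\end{equation}

Every ball of radius $s$ has $\nu$-mass at most $2/3$. By (F3), every ball of radius $2us$ has $\nu$-mass at most $Cu$. If $\bar D^{1/p}\le us$, then some $Y_i$ has at least $\lfloor k/2\rfloor\ge k/3$ of the other neighbours within distance $2us$. There are at most $k2^k$ choices of $i$ and of these neighbours. So, for an absolute constant $C_1$,
\begin{equation}\label{eq:den}
\P[\bar D^{1/p}\le us]\le(C_1u)^{k/3}\qquad(u>0).
\end{equation}
Combining \eqref{eq:num} and \eqref{eq:den} with $u=2t/\lambda$ gives
\[
\P[\LDOF_k(X)>\lambda^p]\le Ce^{-at}+(2C_1t/\lambda)^{k/3}.
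\]
Put $z:=\lambda/k$ and $t:=k\log(1+z)/(2C_1)$. Since $\log(1+z)\le z/\sqrt{1+z}$, the right side is at most $C(1+z)^{-ak}$. As $(1+z)^k\ge1+\lambda$, the constant $C$ can be absorbed for $\lambda\ge\lambda_0$.

\emph{Step 2: the factor $\lambda^{-a\sqrt\kappa}$.}
Let $\lambda$ exceed a large absolute constant. Put $\eps:=\lambda^{-a_1\sqrt\kappa/3}\le1/10$, where $a_1$ is the constant $a$ of Lemma~\ref{lem:growth}(ii). Choose $\rho$ with
\[
Q(\rho)=\eps k/N.
\]

If $X_1,X_2\in\N_k(X)$, then $X_1$ is one of the $k-1$ nearest neighbours of $X$ after $X_2$ is deleted. The latter event has probability $(k-1)/(N-1)$ and does not involve $X_2$. So the expected number of ordered pairs of distinct neighbours within distance $\rho$ of each other is at most
\[
N(N-1)\,\frac{k-1}{N-1}\,Q(\rho)=\eps k(k-1).
\]
By Markov's inequality,
\begin{equation}\label{eq:den2}
\P[\bar D<\rho^p/2]\le2\eps .
\end{equation}

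Next we show that
\begin{equation}\label{eq:num2}
\P[\bar d^{\,1/p}>\lambda^2\rho]\le\sqrt\eps+\eps+(C/\lambda)^{2\sqrt\kappa}.
\end{equation}
Suppose first that $\lambda\rho\le\tau$. Lemma~\ref{lem:growth}(ii) gives $Q(\lambda\rho)\ge k/(N\eps^2)$. By Theorem~\ref{th:ball}, $\mu(B(X,10\lambda\rho))>k/(N\eps)$ except with probability $\sqrt\eps$. Since $\E U_{(k)}=k/(N+1)$, we have $U_{(k)}\le k/(N\eps)$ except with probability $\eps$. When both hold, all $k$ neighbours are within $10\lambda\rho\le\lambda^2\rho$ of $X$.

Suppose instead that $\lambda\rho>\tau$. We have $\bar d\le\frac1k\sum_{i\le k}\|X-X_i\|^p$. By \eqref{eq:jensen} and Lemma~\ref{lem:growth}(i), the $L^q$ norm of $\bar d^{\,1/p}$ for $q=2\sqrt\kappa$ is at most $C\tau\le C\lambda\rho$. Markov's inequality completes the proof of \eqref{eq:num2}.

By \eqref{eq:den2} and \eqref{eq:num2}, $\LDOF_k(X)\le(2\lambda^2)^p$ except with probability $\lambda^{-a\sqrt\kappa}$. Renaming $2\lambda^2$ as $\lambda$ changes only $a$ and $\lambda_0$.

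\emph{Step 3: LOF.}
Take $p=1$, and keep $\eps$ and $\rho$ from Step~2. Any two objects satisfy $|r_k(x)-r_k(y)|\le\|x-y\|$. This gives $r_k(x)/2\le R(x)\le2r_k(x)$, and then
\begin{equation}\label{eq:lof}
\LOF_k(X)\le\frac4k\sum_{y\in\N_k(X)}\frac{r_k(X)}{r_k(y)}
\le4+\frac{4\bar d}{\min_{y\in\N_k(X)}r_k(y)}.
\end{equation}
If the minimum is at most $\rho$, then some neighbour $X_i$ has $k-1$ other points $X_j$ within distance $\rho$. After these are deleted, $X_i$ is still among the $k$ points nearest to $X$. For fixed indices, this last event does not involve the deleted points and has probability $\min\{1,k/(N-k+1)\}\le2k/N$. So the minimum is at most $\rho$ with probability at most
\[
N\binom{N-1}{k-1}\frac{2k}N\,Q(\rho)^{k-1}
\le2k\,\frac{(\eps k)^{k-1}}{(k-1)!}\le2ke^k\eps^{k-1}\le C\eps .
\]
By \eqref{eq:num2} and \eqref{eq:lof}, $\LOF_k(X)\le4+4\lambda^2$ except with probability $\lambda^{-a\sqrt\kappa}$. Renaming $\lambda$ again finishes the proof. \qed

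\paradot{The threshold one for arbitrary distributions}
Without an assumption on the distribution, no threshold is universal for a single $k$. Something can still be said if we flag only those objects whose score stays high over all small neighbourhoods.

\begin{theorem}[Threshold one]\label{th:one}
Let $\mu$ be any Borel probability measure on a finite-dimensional normed space. Then
\[
\liminf_{m\to0}L_m(x)\le1\qquad\text{for $\mu$-almost every $x$.}
\]
Conversely, for every $c<1$ there is a distribution on some Euclidean space with $L_m(x)>c$ for all $m\in(0,1)$ and all $x$ in its support.
\end{theorem}

So the value $1/2$ found in~\cite{ZHJ} reflects local uniformity, whereas $1$ is the exact bound over all distributions. Unlike Theorem~\ref{th:main}, this statement is asymptotic and comes with no rate.

\paradot{Proof}
The converse is proved in Section~\ref{sec:ex}. For the first part, note that $\nu_{x,m}$ minimises $\int\|x-y\|^p\,d\nu(y)$ over all probability measures $\nu\le\mu/m$. Thus $\delta_m$ is the distance to a measure of Chazal, Cohen-Steiner and M\'erigot~\cite{CCM}, and it is $1$-Lipschitz. Using $\nu_{z,m}$ as a competitor in the minimum that defines $\delta_m(Y)$, we get
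\begin{equation}\label{eq:descent}
\E\,\delta_m(Y)\le\Delta_m(z)\qquad\text{for }Y\sim\nu_{z,m}.
\end{equation}

Fix $c>1$ and an integer $j_0\ge1$. It suffices to show that the Borel set
\[
F:=\{x:\delta_m(x)>c^2\Delta_m(x)\text{ for all }m=2^{-j},\ j\ge j_0\}
\]
is null. It contains no atom, because $\delta_m$ vanishes at an atom for small $m$. Put $\eta:=(1-1/c)/3$ and $T:=1/(3\eta^2)$.

Suppose that $\mu(F)>0$. By the differentiation theorem for measures~\cite[\S2.9]{Fed}, there is a $\mu$-density point $x\in F$ of $F$ with $\liminf_{r\to0}\mu(B(x,r))/r^d>0$. The second property implies that $\mu(B(x,Tr))\le T^{d+1}\mu(B(x,r))$ for arbitrarily small $r$. For such an $r$, choose $m=2^{-j}$ with $m\le\mu(B(x,r))<2m$. If $r$ is small enough, then $j\ge j_0$ and
\begin{equation}\label{eq:dense}
\delta_m(x)\le r,\qquad\mu(B(x,Tr)\setminus F)\le\eta m .
\end{equation}

Let $z\in F$ and $Y\sim\nu_{z,m}$. By \eqref{eq:descent}, Markov's inequality and \eqref{eq:dense}, the events
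\[
\delta_m(Y)>\delta_m(z)/c,\qquad\|Y-z\|>\delta_m(z)/\eta,\qquad Y\in B(x,Tr)\setminus F
\]
have probabilities at most $1/c$, $\eta$ and $\eta$. The sum is less than one, so some point $z'$ avoids all three.

Start at $x$ and repeat the step $z\mapsto z'$. The total distance travelled is at most $\sum_{i\ge0}rc^{-i}/\eta=Tr$. So every new point lies in $B(x,Tr)$, hence in $F$, and the process continues for ever. It converges to a point of $B(x,Tr)$ where $\delta_m=0$. This point is an atom of mass at least $m$, so it lies outside $F$. That contradicts \eqref{eq:dense}. \qed

\section{Top-$n$ LDOF on Scattered Data}\label{sec:top}

\paradot{Mini-clusters with arbitrary contamination}
Top-$n$ LDOF~\cite{ZHJ} reports the $n$ objects with the highest scores. For this to work, scores from different clusters must be comparable. Theorem~\ref{th:main} provides this, whatever the sizes, shapes and scales of the log-concave clusters.

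\begin{theorem}[Scattered data]\label{th:scattered}
Let $\D$ have $N\ge3$ objects. Suppose that it contains disjoint groups $C_1,C_2,\dots$, where $C_j$ is an i.i.d.\ sample of fixed size from a log-concave distribution with centre $b_j$, radius $\tau_j$ and effective dimension at least $\kappa\ge1$. The remaining objects are arbitrary and may depend on the groups. Put $\lambda:=CN^{C/\sqrt\kappa}$, for a suitable absolute constant $C$. With probability at least $1-1/N$, the following hold for all $2\le k<N$ at once.
\begin{itemize}
\item[(i)] If $x\in C_j$ has $s\ge2$ of its $k$ nearest neighbours in $C_j$, then
\[
\LDOF_k(x)\le(5\lambda)^p\,k/s .
\]
\item[(ii)] If all $k$ nearest neighbours of an object $o$ lie in $C_j$, then
\[
\LDOF_k(o)^{1/p}\ge\frac{\|o-b_j\|}{2\lambda\tau_j}-\frac12 .
\]
\end{itemize}
\end{theorem}

\paradot{Proof}
Apply Theorem~\ref{th:main} to the at most $N^2$ pairs $(x,s)$, and Lemma~\ref{lem:growth}(i) to the at most $N$ cluster members. With probability at least $1-1/N$, every $x\in C_j$ satisfies $\|x-b_j\|\le\lambda\tau_j$ and has $\LDOF_s(x)\le\lambda^p$ \emph{within the dataset $C_j$}, for all $2\le s<|C_j|$. We work on this event.

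For distributions $P,P'$ put $e(P,P'):=(\E\|Y-Y'\|^p)^{1/p}$, with independent $Y\sim P$ and $Y'\sim P'$. This quantity satisfies the triangle inequality. We identify a point with its point mass.

In (i), let $P$ be uniform on $\N_k(x)$ and $P'$ uniform on $\N_k(x)\cap C_j$. The latter set consists of the $s$ nearest neighbours of $x$ within $C_j$. Since $s/(s-1)\le2$,
\[
e(x,P')\le2\lambda\,e(P',P')\le4\lambda\,e(P',P).
\]
Hence $\bar d_x^{\,1/p}=e(x,P)\le5\lambda\,e(P',P)$. Finally, $P'\le(k/s)P$ gives $e(P',P)^p\le(k/s)\,e(P,P)^p\le(k/s)\bar D_x$. This proves (i).

In (ii), all neighbours lie in $B(b_j,\lambda\tau_j)$. So $\bar D_o^{1/p}\le2\lambda\tau_j$ and $\bar d_o^{\,1/p}\ge\|o-b_j\|-\lambda\tau_j$. \qed

\paradot{The range of suitable $k$}
If $\kappa\ge(\log N)^2$, then $\lambda$ is bounded by an absolute constant. Fix $\theta\in(0,1]$, and call $k$ suitable if two conditions hold. First, every cluster member has at least $\max\{2,\theta k\}$ neighbours in its own cluster. Secondly, each of the $n$ remaining objects has all its neighbours in a single cluster $C_j$ and is farther than $11\lambda^2\theta^{-1/p}\tau_j$ from $b_j$.

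On the event of the theorem, for every suitable $k$, the threshold $(5\lambda)^p/\theta$ flags exactly these $n$ objects, and so does top-$n$ LDOF. The first condition allows $k$ to exceed the size of a mini-cluster, in line with the stability in $k$ observed in~\cite{ZHJ}. The second excludes outliers that mask each other.

\section{Examples}\label{sec:ex}

All examples use the Euclidean norm, and $\lambda\ge1$.

\paradot{The worst-case false-detection probability}
Let $\mu$ be the standard exponential distribution on the line, and $N=k$. If $\frac1k\sum_iX_i^p\le u^p$, then $\bar D^{1/p}\le2u$ and $\bar d^{\,1/p}\ge X-u$. If also $X>3\lambda u$, then $\LDOF_k(X)>\lambda^p$.

For $\lambda\le k$ take $u=2$. By Markov's inequality, the two events together have probability at least $\frac12e^{-6\lambda}$. For $\lambda>k$ take $u=k/\lambda$. They then have probability at least $(1-e^{-u})^ke^{-3k}\ge(1+\lambda/k)^{-k}e^{-3k}$. Since $(1+\lambda/k)^k\ge2^{\min\{\lambda,k\}}$, in both cases
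\[
\P[\LDOF_k(X)>\lambda^p]\ge(1+\lambda/k)^{-10k}.
\]
With Theorem~\ref{th:main}, this shows that the worst case over all log-concave distributions, norms, dimensions and sample sizes is $(1+\lambda/k)^{-\Theta(k)}$, uniformly in $k\ge2$ and $\lambda\ge\lambda_0$.

\paradot{The dependence on the effective dimension}
Let $\mu$ have $d$ independent standard exponential coordinates, so that $\kappa=d$, and let $N=k$. With probability at least $1/2$ we have $\frac1k\sum_i\|X_i-b\|^2\le2d$. If also the first coordinate of $X$ exceeds $1+3\lambda\sqrt{2d}$, then $\LDOF_k(X)>\lambda^p$, as before. Hence
\[
\P[\LDOF_k(X)>\lambda^p]\ge\tfrac12e^{-1-3\lambda\sqrt{2d}}\ge e^{-6\lambda\sqrt\kappa}.
\]
For a fixed threshold, the order $\sqrt\kappa$ in the LDOF bound therefore cannot be improved.

\paradot{Heavy tails}
Let $X=\xi G/\sqrt d$, where $G$ is standard Gaussian in $\R^d$ and $\xi$ is independent of $G$, with a fixed positive density on $(0,\infty)$. Up to scale, this covers the multivariate Student distribution with any fixed number of degrees of freedom.

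Fix $N$ and let $d\to\infty$. Then $\|X_i-X_j\|^2\to\xi_i^2+\xi_j^2$ in probability for $i\ne j$, and likewise for the distances to $X$. In the limit, the neighbours of $X$ are the objects with the $k$ smallest $\xi_i$, and
\[
\LDOF_k(X)^{1/p}\ge\frac{\xi}{\sqrt2\,\xi_{(k)}}.
\]
As $N\to\infty$, the $k$-th smallest value $\xi_{(k)}$ tends to $0$ in probability. So for every $k$ and every threshold, the false-detection probability is arbitrarily close to one for suitable $N$ and $d$. Log-concavity in Theorem~\ref{th:main} cannot be replaced by smoothness, symmetry, unimodality and any fixed number of moments.

\paradot{The number one cannot be lowered}
We prove the second part of Theorem~\ref{th:one}. Let $\omega_1,\omega_2,\dots$ be independent fair bits, and put $\omega_i:=0$ for $i\le0$. Fix $\theta\in(0,1)$ and an integer $J\ge1$. Take orthonormal vectors $v(l,w)$, indexed by residues $l$ modulo $J$ and words $w\in\{0,1\}^J$. Let $\mu$ be the law of
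\[
\Phi(\omega):=\sum_{j\ge1}\theta^j\,v\big(j\bmod J,\ (\omega_{j-J+1},\dots,\omega_j)\big).
\]
Suppose that $\omega$ and $\omega'$ first differ at position $i$. In $\Phi(\omega)-\Phi(\omega')$, the terms with $j<i$ vanish, and the next $J$ terms are orthogonal with norms $\sqrt2\,\theta^j$. Bounding the rest by the triangle inequality gives
\[
(1-\eta)\gamma\theta^i\le\|\Phi(\omega)-\Phi(\omega')\|\le(1+\eta)\gamma\theta^i,
\]
where $\gamma^2:=2\sum_{j=0}^{J-1}\theta^{2j}$ and $\eta:=\theta^J/(1-\theta)$. For large $J$ we have $(1+\eta)\theta<1-\eta$, so a longer common prefix means a strictly smaller distance.

Let $x=\Phi(\omega)$ and $2^{-i}\le m<2^{-i+1}$. Then $\nu_{x,m}$ lives on the points that share the first $i-1$ bits with $\omega$. So $\Delta_m(x)\le(1+\eta)\gamma\theta^i$. Since $\nu_{x,m}\le2^i\mu$, a point drawn from it shares the first $i+t$ bits with probability at most $2^{-t}$. Therefore, for every integer $t\ge1$,
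\[
L_m(x)\ge(1-2^{-t})\Big(\theta^t\,\frac{1-\eta}{1+\eta}\Big)^p .
\]
Choosing first $t$ large, then $\theta$ close to $1$, and then $J$ large brings this bound arbitrarily close to $1$.

\section{Conclusion}\label{sec:concl}

On log-concave distributions, LDOF and LOF have thresholds that do not depend on the distribution, the norm, the dimension, the sample size or $k$. For LDOF we have determined the worst-case false-detection probability up to a constant in the exponent, and extended the guarantee to contaminated unions of log-concave mini-clusters. For arbitrary distributions no threshold works at a single $k$, but $1$ is the exact bound on the lower limit of the population score.

Our constants are far from optimised, and Theorem~\ref{th:main} does not provide a numerical threshold for practical use. It remains open to find the smallest threshold at which the false-detection probability of every log-concave cluster tends to zero with growing effective dimension.

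\end{document}
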